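# A CONTRACTION FOR DYNAMIC PROGRAMS WITH RETURNS UNBOUNDED FROM BELOW

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted norms make the Bellman operator a contraction when returns grow slowly enough, but they fail in the AK model with logarithmic or negative power utility. We construct a complete metric in which two value functions are compared by adding resources to the state as well as utility to the value. We study deterministic programs with an increasing Lipschitz aggregator and the usual weighted bound from above. The operator is a global contraction if extra resources can be carried forward at a sufficient rate and secure a minimal one-stage return. Neither concavity nor homogeneity is required. The weighted contraction theorem is a special case, and the modulus is explicit and is attained in the AK model.

**Keywords:** Dynamic Programming, Recursive Preferences, Returns Unbounded from Below, Contraction Mappings, Lévy Metric.

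**JEL classification:** C61, O41

## 1. Introduction

Building on Boyd (1990), Durán (1997, proposition 3.2) proves that the maximizing operator of a recursive program is a contraction in a weighted norm and that the value function is its fixed point. His weight must bound returns in absolute value along every feasible plan. This excludes the most common specifications of utility, in which zero consumption is feasible and is worth $-\infty$, and he leaves that case open. Later work treats it by monotone methods, which give no rate of convergence, or by contractions that use additional structure such as additivity, homogeneity or a floor on future returns.

This paper obtains a global contraction with returns unbounded from below and a general increasing Lipschitz aggregator. We keep Durán's bound from above. The bound from below is replaced by two one-stage conditions: a reserve added to the state can be carried forward, and it secures some return if it is spent. Proposition 3.2 is the main result. It gives uniqueness and geometric error bounds in a class of functions that may take the value $-\infty$, and it contains Durán's theorem.

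The idea is sketched in the next two subsections. Section 2 sets up the model, section 3 proves the contraction and shows that its modulus cannot be lowered, and section 4 applies it to growth models. Section 5 compares the result with the literature and states its limits.

### 1.1. Compensation in kind

A weighted norm asks how much utility must be added to a function $g$ to make it as good as $f$. Near a state of value $-\infty$ no finite amount may be enough, although a small amount of capital would be.

Suppose that output is $Ax$ and that $f(x)\le g(x+s)$ for all $x$. A planner who receives $s/A$ extra units today can leave her consumption unchanged and hold $s$ extra units tomorrow. The maximizing operator $T$ therefore satisfies $Tf(x)\le Tg(x+s/A)$. If $A>1$ the compensation has shrunk, whatever the behavior of utility near zero. Thus technology discounts compensation in capital, as impatience discounts compensation in utility.

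### 1.2. Trading capital against utility

If $A\le1$, the two kinds of compensation must be traded against each other. We then ask that, for every $s>0$, an amount $s$ of capital together with $t^{1+p}s^{-p}$ units of utility be enough. One application of $T$ multiplies $t^{1+p}$ by $\delta A^{-p}$, where $\delta$ is the discount factor. The exponent $1+p$ makes the least such $t$ obey the triangle inequality. The resulting modulus $(\delta A^{-p})^{1/(1+p)}$ is the exact rate of convergence of finite horizon values for the utility $-c^{-p}$.

## 2. Non linear aggregators with a bound from above

### 2.1. The model

The state space is $X\subset\mathbb R^n$ and the action space is $D\subset\mathbb R^m$. At state $x$ the planner chooses an action and a next state $(a,y)\in F(x)\subset D\times X$. The correspondence $F$ is upper hemicontinuous with nonempty compact values, and $Y$ denotes its graph. A plan is feasible if $(a_j,x_{j+1})\in F(x_j)$ for all $j\ge0$.

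The aggregator $W:D\times\mathbb R\to[-\infty,\infty)$ is upper semicontinuous (usc) in its first argument, and for some $\delta>0$
$$W(a,\lambda)\le W(a,\lambda+r)\le W(a,\lambda)+\delta r\qquad\text{for all }r\ge0.\tag{2.1}$$
Put $W(a,-\infty)=\inf_\lambda W(a,\lambda)$. Then (2.1) also holds at $\lambda=-\infty$, and $W(a,\cdot)$ is continuous on $[-\infty,\infty)$. For $f:X\to[-\infty,\infty)$ define
$$Tf(x)=\sup_{(a,y)\in F(x)}W(a,f(y)).$$

If $f$ is usc, so is $W(a,f(y))$. Indeed, if $(a_k,y_k)\to(a,y)$ and $\mu>f(y)$, then $\limsup W(a_k,f(y_k))\le W(a,\mu)$, and we may let $\mu\downarrow f(y)$. In that case the supremum is attained and $Tf$ is usc, by the maximum theorem.

For a feasible sequence of actions $\mathbf a$ write $W_N(\mathbf a,\lambda)=W(a_0,W(a_1,\dots,W(a_{N-1},\lambda)\dots))$. By (2.1),
$$W_N(\mathbf a,\lambda)\le W_N(\mathbf a,0)+\delta^N\max\{\lambda,0\}.\tag{2.2}$$
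The total return is $U(\mathbf a)=\lim_N W_N(\mathbf a,0)$. The value $v(x)$ is the supremum of $U$ over the plans feasible from $x$.

### 2.2. Total returns and optimal plans

We retain the upper half of Durán's hypothesis. Assume:

**(H1)** There are a continuous $\psi:X\to(0,\infty)$ and constants $K>0$ and $\alpha\in(0,1)$ such that $W(a,0)\le K\psi(x)$ and $\delta\psi(y)\le\alpha\psi(x)$ for all $(x,a,y)\in Y$.

The next result is known in substance; see Boyd (1990) and Le Van and Vailakis (2005). We include the proof for completeness.

**Proposition 2.1.** *Under (H1), $U$ is well defined in $[-\infty,\infty)$, $v$ is usc, $v=Tv$, and $T^N0\to v$ pointwise. From every state some feasible plan satisfies*
$$v(x_j)=W(a_j,v(x_{j+1}))\quad\text{for all }j,\tag{2.3}$$
*and every such plan is optimal. Conversely, if $W(a,\cdot)$ is strictly increasing whenever it is finite, every optimal plan along which $v$ is finite satisfies (2.3).*

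**Proof.** Let $b=K/(1-\alpha)$. Along a feasible plan $\delta^N\psi(x_N)\le\alpha^N\psi(x_0)$. By (2.2) the sequence $W_N(\mathbf a,0)+b\alpha^N\psi(x_0)$ is nonincreasing, so $U$ exists.

Since $T(b\psi)\le b\psi$, the functions $w_N=T^N(b\psi)$ decrease to an usc function $w$ with $Tw\le w$. The sets $\{(a,y)\in F(x):W(a,w_N(y))\ge w(x)\}$ are nonempty, compact and nested. A common point satisfies $W(a,w(y))\ge w(x)$, so $w=Tw$ and the supremum is attained.

Along any plan that attains this supremum at every date, (2.2) gives
$$w(x_0)=W_N(\mathbf a,w(x_N))\le W_N(\mathbf a,0)+b\alpha^N\psi(x_0).$$
Every feasible plan satisfies $W_N(\mathbf a,0)\le T^N0(x_0)\le w_N(x_0)$. Letting $N\to\infty$ shows that $v=w=\lim T^N0$ and that plans satisfying (2.3) are optimal.

Finally, let $\mathbf a$ be optimal and let $\mathbf a'$ be its continuation from date 1. Then $v(x_0)=W(a_0,U(\mathbf a'))\le W(a_0,v(x_1))\le v(x_0)$. Under the additional hypotheses this forces $U(\mathbf a')=v(x_1)$, and (2.3) follows by induction. Q.E.D.

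This gives neither uniqueness nor a rate. For an additive aggregator, for instance, the constant $-\infty$ is another fixed point.

### 2.3. The obstacle in the linear model

In the AK model $X=\mathbb R_+$ and $F(x)=\{(c,y)\ge0:c+y\le Ax\}$. Let $W(c,\lambda)=u(c)+\delta\lambda$ with $\delta<1$, where $u(c)=\log c$, or $u(c)=-c^{-p}$ with $\delta A^{-p}<1$. Then $v$ is finite and continuous on $(0,\infty)$ and tends to $-\infty$ at zero.

No choice of weight gives a contraction here. Suppose that $w>0$ is continuous on $(0,\infty)$, that $v/w$ is bounded, and that $T$ is a contraction on the space of $w$-bounded continuous functions. Then $T(v+rw)\le v+rw$ for all $r>0$, so
$$u(Ax-y)+\delta v(y)+\delta r\,w(y)\le v(x)+r\,w(x)\qquad(0<y<Ax).$$
Dividing by $r$ and letting $r\to\infty$ gives $\delta w(y)\le w(x)$. Hence $w$ is bounded near zero and so is $v$, a contradiction.

## 3. Returns unbounded from below

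### 3.1. Carrying a reserve forward

Let $E$ be a nonempty set of *types of reserve*. For each $e\in E$ we are given a continuous map $(x,s)\mapsto x\oplus se$ from $X\times[0,\infty)$ to $X$ such that
$$x\oplus0e=x,\qquad (x\oplus se)\oplus re=x\oplus(s+r)e.$$
The leading example is $x+se$ for a vector $e$. Put
$$\psi_e(x,s)=\max_{0\le r\le s}\psi(x\oplus re),$$
which is continuous in $(x,s)$.

Fix $p\in(0,\infty]$. For $t,s>0$ let $\pi(t,s)=t^{1+p}s^{-p}$ if $p<\infty$. If $p=\infty$, let $\pi(t,s)=0$ for $s\ge t$ and $\pi(t,s)=\infty$ for $s<t$. In both cases $\pi$ is nondecreasing in $t$, homogeneous of degree one, and satisfies $\pi(t,t)\le t$. In the conditions below, an inequality in which $\pi=\infty$ imposes no restriction. Assume:

**(H2)** There are $\gamma>0$ and $\ell\ge0$, with $\ell=0$ or $\alpha\gamma<1$, having the following property. Given $(x,a,y)\in Y$ and $e\in E$, there is $e'\in E$ such that for every $s>0$ some action $a'$ satisfies
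$$(a',\,y\oplus\gamma se')\in F(x\oplus se),\qquad W(a,\lambda)\le W(a',\lambda)+\ell s\,\psi_e(x,s)\ \text{ for all }\lambda.$$

**(H3)** For all $x$, $e$ and $s>0$ we have $T0(x\oplus se)\ge-K\psi_e(x,s)-\pi(K,s)$. Moreover $\rho<1$, where
$$\rho=(\delta\gamma^{-p})^{1/(1+p)}\ \text{ if }p<\infty,\qquad \rho=1/\gamma\ \text{ if }p=\infty.$$

The constant $K$ can be enlarged, so nothing is lost by using the same one in (H1) and (H3). Condition (H2) says that a reserve can be made to grow by the factor $\gamma$, at a cost in current return at most proportional to its size. Condition (H3) concerns only the best action at a state that holds a reserve. Feasible plans may still reach $-\infty$ in one step.

Let $L=0$ if $\ell=0$ and $L=\ell/(1-\alpha\gamma)$ otherwise, so that $\ell+\alpha\gamma L=L$. For $f,g:X\to[-\infty,\infty)$ and $t>0$, write $f\preceq_t g$ if
$$f(x)\le g(x\oplus se)+(t+Ls)\,\psi_e(x,s)+\pi(t,s)\quad\text{for all }x\in X,\ e\in E,\ s>0.\tag{3.1}$$
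This relation persists when $t$ increases. Define
$$d(f,g)=\inf\{t>0:f\preceq_t g\text{ and }g\preceq_t f\}.$$

Call $f$ *admissible* if $d(f,0)<\infty$. It suffices that for some $C>0$
$$f(x)\le C\psi(x),\qquad f(x\oplus se)\ge-C\psi_e(x,s)-\pi(C,s)\quad\text{for all }x,e,s.\tag{3.2}$$
When $p=\infty$, the lower bound applies only at states that hold a large reserve.

Let $\mathcal F$ be the set of admissible usc functions with $d(f,f)=0$. This last requirement is a weak form of monotonicity:
$$f(x)\le f(x\oplus se)+Ls\,\psi_e(x,s)\quad\text{for all }x,e,s.\tag{3.3}$$

**Proposition 3.1.** *The function $d$ satisfies the triangle inequality. If $f$ and $g$ are usc and $d(f,g)=0$, then $f=g$. The space $(\mathcal F,d)$ is a complete metric space.*

**Proof.** Let $f\preceq_{t_1}g$ and $g\preceq_{t_2}h$, and put $t=t_1+t_2$. Given $s$ with $\pi(t,s)<\infty$, put $s_i=st_i/t$. By homogeneity $\pi(t_1,s_1)+\pi(t_2,s_2)=\pi(t,s)$. Both $\psi_e(x,s_1)$ and $\psi_e(x\oplus s_1e,s_2)$ are at most $\psi_e(x,s)$. Applying (3.1) at $(x,s_1)$ and then at $(x\oplus s_1e,s_2)$ gives $f\preceq_t h$. This proves the triangle inequality.

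Taking $s=t$ in (3.1), we see that $d(f,g)<t$ implies
$$f(x)\le g(x\oplus te)+t\,[(1+L)\psi_e(x,t)+1].\tag{3.4}$$
If $d(f,g)=0$ and $g$ is usc, letting $t\downarrow0$ gives $f\le g$. The second claim follows by symmetry.

Let $(f_k)$ be a Cauchy sequence in $\mathcal F$, and define the usc function
$$f(x)=\inf_{i\ge1}\ \sup\{f_j(z):j\ge i,\ z\in X,\ \|z-x\|<1/i\}.$$
Given $\varepsilon>0$, choose $k_0$ with $d(f_j,f_k)<\varepsilon$ for $j,k\ge k_0$, and fix $k\ge k_0$. In the inequality (3.1) that expresses $f_j\preceq_\varepsilon f_k$, the right-hand side is usc in $x$ and does not depend on $j$. Hence it also bounds $f(x)$. So $f<+\infty$ and $f\preceq_\varepsilon f_k$.

In the other direction, $f_k\preceq_\varepsilon f_j$ for all $j\ge k_0$, and $\limsup_jf_j\le f$ pointwise. Hence $f_k\preceq_\varepsilon f$. Thus $d(f_k,f)\to0$. The triangle inequality now gives $d(f,0)<\infty$ and $d(f,f)=0$, so $f\in\mathcal F$. Q.E.D.

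**Proposition 3.2.** *Assume (H1), (H2) and (H3), and let $\kappa=\max\{\alpha,\rho\}<1$.*

*(i) $T$ preserves admissibility, and $d(Tf,Tg)\le\kappa\,d(f,g)$ for all admissible $f$ and $g$. It maps $\mathcal F$ into itself and is a contraction of modulus $\kappa$ there.*

*(ii) The value function belongs to $\mathcal F$ and is the only admissible usc fixed point of $T$.*

*(iii) For every admissible $f$, whether or not it is usc or satisfies (3.3),*
$$d(T^Nf,v)\le\kappa^Nd(f,v)\le\frac{\kappa^N}{1-\kappa}\,d(f,Tf).$$

**Proof.** We first show that $f\preceq_tg$ implies $Tf\preceq_{\kappa t}Tg$. Fix $x$, $e$ and $s>0$ with $\pi(\kappa t,s)<\infty$, and let $(a,y)\in F(x)$. Take $e'$ and $a'$ from (H2), and put $y'=y\oplus\gamma se'$.

For each $r\in[0,s]$ the state $y\oplus\gamma re'$ is a feasible successor of $x\oplus re$. Hence (H1) gives
$$\delta\,\psi_{e'}(y,\gamma s)\le\alpha\,\psi_e(x,s).$$
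Whether $p$ is finite or not, the definition of $\rho$ gives
$$\delta\,\pi(t,\gamma s)=\pi(\rho t,s)\le\pi(\kappa t,s)<\infty.$$
Apply (3.1) at $(y,e',\gamma s)$, and then use (2.1), these two bounds and (H2):
$$\begin{aligned}
W(a,f(y))&\le W(a,g(y'))+\delta(t+L\gamma s)\psi_{e'}(y,\gamma s)+\delta\pi(t,\gamma s)\\
&\le W(a',g(y'))+[\alpha t+(\ell+\alpha\gamma L)s]\,\psi_e(x,s)+\pi(\kappa t,s)\\
&\le Tg(x\oplus se)+(\kappa t+Ls)\,\psi_e(x,s)+\pi(\kappa t,s).
\end{aligned}$$
Taking the supremum over $(a,y)$ proves the claim.

With $g=0$, the claim shows that $Tf<+\infty$ for admissible $f$. It also gives the inequality in (i). By (H1) and (H3) we have $d(T0,0)\le K$, so $d(Tf,0)\le\kappa d(f,0)+K$ and $Tf$ is admissible. If $f\in\mathcal F$, then $Tf$ is usc and $d(Tf,Tf)\le\kappa d(f,f)=0$. This proves (i).

For $M>N$, part (i) and the triangle inequality give $d(T^N0,T^M0)\le K\kappa^N/(1-\kappa)$. By proposition 2.1, $T^M0\to v$ pointwise, and (3.1) is preserved under pointwise limits. Therefore
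$$d(T^N0,v)\le K\kappa^N/(1-\kappa).$$
It follows that $v$ is admissible and that $d(v,v)=0$. Since $v$ is usc and $v=Tv$, it is a fixed point in $\mathcal F$. Any admissible usc fixed point $f$ satisfies $d(f,v)\le\kappa d(f,v)<\infty$, so $f=v$ by proposition 3.1. This proves (ii).

Part (iii) follows from (i) and from $d(f,v)\le d(f,Tf)+\kappa d(f,v)$. Q.E.D.

To read (iii) state by state, take $t_0>d(f,v)$ and put $t_N=\kappa^Nt_0$. By (3.4),
$$T^Nf(x)\le v(x\oplus t_Ne)+\epsilon_N(x),\qquad v(x)\le T^Nf(x\oplus t_Ne)+\epsilon_N(x),\tag{3.5}$$
where $\epsilon_N(x)=t_N[(1+L)\psi_e(x,t_N)+1]$. For fixed $e$, this is $O(\kappa^N)$ uniformly on compact sets.

### 3.2. Weighted norms as a special case

Durán assumes continuous data, (H1), and also $W(a,0)\ge-K\psi(x)$ on $Y$. His aggregator may be defined only for $\lambda$ in a closed set containing zero. We extend it linearly across the gaps of that set and by constants beyond its ends, which preserves continuity and (2.1).

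Take the trivial reserve $x\oplus se=x$, with $\ell=0$, $p=\infty$ and $\gamma=1/\alpha$. Then (H2) and (H3) hold, $\kappa=\alpha$, and $d(f,g)=\sup|f-g|/\psi$ on admissible functions. The continuous functions $T^N0$ converge locally uniformly, so $v$ is continuous. This is his proposition 3.2.

His $M$-stage hypothesis reduces to the same case by a standard change of weight. It reads $\delta^MS^M\psi\le\alpha\psi$, where $S\psi(x)=\max_{(a,y)\in F(x)}\psi(y)$. With $\beta=\alpha^{1/M}$, the continuous weight $\tilde\psi=\max_{0\le j<M}(\delta/\beta)^jS^j\psi$ satisfies $\tilde\psi\ge\psi$ and $\delta S\tilde\psi\le\beta\tilde\psi$.

### 3.3. Linear technology and the exact modulus

Return to the AK model with $W=u(c)+\delta\lambda$ and $\delta<1$. Use the single reserve $x+s$. Then (H2) holds with $\gamma=A$, $\ell=0$ and $a'=a$.

*Logarithmic utility.* Take $\psi=1+x^\theta$ and $\alpha=\delta\max\{1,A^\theta\}$. For small positive $\theta$ and $p$ all three hypotheses hold. So $T$ is a contraction for every $A>0$.

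*Power utility.* Let $u(c)=-c^{-p}$ and $\delta A^{-p}<1$. Take $\psi=1$ and $\alpha=\delta$, so that $\kappa=\max\{\delta,\rho\}$. We use the elementary identity
$$\min_{c+y=z}\{b_1^{1+p}c^{-p}+b_2^{1+p}y^{-p}\}=(b_1+b_2)^{1+p}z^{-p}.$$
It gives $T^N0(x)=-q_N^{1+p}x^{-p}$ for $x>0$, where $q_0=0$ and $q_{N+1}=A^{-p/(1+p)}+\rho q_N$. Thus $q_N=q_\infty(1-\rho^N)$, and $T^N0(1)-v(1)$ is of exact order $\rho^N$. Also $T^N(v+1)-v=\delta^N$.

Since $v$ is smooth at $1$, (3.4) shows that $d(T^N0,v)$ and $d(T^N(v+1),v)$ are bounded below by positive multiples of $\rho^N$ and $\delta^N$. Hence $\kappa$ cannot be lowered, even as an asymptotic rate, for any such $A$, $\delta$ and $p$.

*Subsistence.* Let $A>1$, with $u(c)=0$ for $c\ge1$ and $u(c)=-\infty$ for $c<1$. Take $\psi=1$ and $p=\infty$. Then $T^N0$ equals $0$ for $x\ge\sum_{j=1}^NA^{-j}$ and $-\infty$ below that level. The function $v$ has the same form with threshold $1/(A-1)$. The difference $T^N0-v$ is infinite somewhere for every $N$, whereas $d(T^N0,v)=A^{-N}/(A-1)$. So the rate $1/\gamma$ is attained as well.

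*The case $\rho=1$.* Let $u=\log$ and $A<1$, take $\psi=1+x$, and choose $p$ with $\delta A^{-p}=1$. All hypotheses hold except $\rho<1$. Put $f(0)=-\infty$ and
$$f(x)=\sup_{0<s<x}\{v(x-s)-s^{-p}\}\qquad(x>0).$$
Exchanging the two suprema gives $Tf(x)=\sup_{0<s<x}\{v(x-s)-\delta(As)^{-p}\}=f(x)$. The function $f$ is concave, and $v(x/2)-2^px^{-p}\le f(x)\le v(x)-x^{-p}$. It is therefore an admissible usc fixed point different from $v$. The strict inequality in (H3) cannot be relaxed.

## 4. Growth models with many goods

In this section $X=\mathbb R^n_+$ and $D=\mathbb R^m_+$. We assume free disposal: if $(x,a,y)\in Y$, $x'\ge x$, $0\le a'\le a$ and $0\le y'\le y$, then $(x',a',y')\in Y$. In particular $(x,0,0)\in Y$ for all $x$, and $Tf$ is nondecreasing for every $f$.

### 4.1. Replicable activities

Call a nonnegative triple $(z,c,z')$ *replicable* if $Y+s(z,c,z')\subset Y$ for all $s\ge0$. This does not require convexity. For instance, a one sector production function with $\phi(x+s)\ge\phi(x)+As$ makes every activity of the AK model replicable.

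**Proposition 4.1.** *Assume (H1) with $\psi\ge1$. Suppose that the triples $(e_j,\bar c,\gamma e_{j+1})$, $j\ge0$, are replicable, with $e_0\gg0$ and $\gamma>0$. Suppose also that either*

*(a) $p<\infty$, $\delta\gamma^{-p}<1$, and $W(s\bar c,0)\ge-Cs^{-p}$ for some $C>0$ and all $s\in(0,1]$; or*

*(b) $p=\infty$, $\gamma>1$, and $W(\bar c,0)>-\infty$.*

*Then proposition 3.2 applies with $x\oplus se_j=x+se_j$ and $\ell=0$. At almost every $x$ in the interior of $\{v>-\infty\}$, every admissible $f$ satisfies $|T^Nf(x)-v(x)|=O(\kappa^N)$. In case (a), $v$ is finite on $\mathbb R^n_{++}$.*

**Proof.** Add $s(e_j,\bar c,\gamma e_{j+1})$ to $(x,a,y)$ and dispose of $s\bar c$. This gives (H2) with $a'=a$. Adding the same triple to $(x,0,0)$ shows that the action $\min\{s,1\}\bar c$ is available at $x+se_j$. This gives (H3) for large $K$ in both cases. In case (a), admissibility makes $v$ finite at every $x+se_0$ with $s>0$, and these points fill $\mathbb R^n_{++}$.

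Let $x$ be interior to $\{v>-\infty\}$. For large $N$, applying (3.5) at $x$ and at $x-t_Ne_0$ gives
$$v(x-t_Ne_0)-O(t_N)\le T^Nf(x)\le v(x+t_Ne_0)+O(t_N).$$
The interior points at which $\limsup_k2^k[v(x+2^{-k}e_0)-v(x-2^{-k}e_0)]=\infty$ form a Borel set. On each line parallel to $e_0$ the function $v$ is monotone, so by Lebesgue's differentiation theorem this set meets the line in a null set. By Fubini's theorem the set is null. Outside it, monotonicity gives $v(x+te_0)-v(x-te_0)=O(t)$, and the estimate follows. Q.E.D.

In case (b), the only lower bound on the aggregator is that it is finite at one action.

Suppose now that $Y$ is a convex cone and that consumption is a scalar. Then every element of $Y$ is replicable. Let $G$ be the supremum of the factors $\gamma$ for which some feasible plan has $c_j\ge\varepsilon\gamma^j$ for all $j$, with $\varepsilon>0$. If $z_j$ are the states of such a plan, the vectors $e_j=z_j/(\varepsilon\gamma^j)$ satisfy $(e_j,1,\gamma e_{j+1})\in Y$, and $e_0$ can be enlarged to be strictly positive.

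So, under (H1) with $\psi\ge1$, the condition $\delta G^{-p}<1$ gives a contraction for every aggregator with $W(c,0)\ge-Cc^{-p}$ on $(0,1]$. Apart from the case of equality, this condition is the best possible for each such technology. Indeed, for $W=-c^{-p}+\delta\lambda$, a plan of finite utility has $c_j\ge\varepsilon\delta^{j/p}$ for some $\varepsilon>0$. Hence $\delta G^{-p}>1$ forces $v\equiv-\infty$.

For $p=\infty$, the ability to carry a reserve forward is also necessary, in the following sense.

**Proposition 4.2.** *Let $d$ be defined by one reserve $x+se$ with $e\gg0$, and by $p=\infty$, $\psi=1$ and $L=0$. Let $\delta\le\kappa<1$. Then $d(Tf,Tg)\le\kappa d(f,g)$ holds on $\mathcal F$ for every aggregator as in section 2.1 with $W(\cdot,0)\le0$ if and only if $(e,0,e/\kappa)$ is replicable.*

**Proof.** If the triple is replicable, (H1) holds with $\alpha=\delta$ and (H2) holds with $\gamma=1/\kappa$. The first step in the proof of proposition 3.2 gives the inequality, since that step does not use the bound on $T0$ in (H3).

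Conversely, fix $(x,a,y)\in Y$ and $t>0$. Let $W(a',\lambda)=\delta\lambda$ if $a'\ge a$, and $W(a',\lambda)=-\infty$ otherwise. Let $f$ and $g$ vanish on $y+\mathbb R^n_+$ and $y+te+\mathbb R^n_+$ respectively, and equal $-\infty$ elsewhere. Then $f,g\in\mathcal F$, $d(f,g)\le t$ and $Tf(x)=0$.

The assumed inequality gives $Tg(x+se)>-\infty$ for every $s>\kappa t$. By free disposal, $(x+se,a,y+te)\in Y$. Since $Y$ is closed, this also holds at $s=\kappa t$. Q.E.D.

### 4.2. Physical and human capital

Consider the two sector model in Durán (1997, section 4.2). Given stocks $(k,h)$, the planner chooses $b\in[0,h]$ and nonnegative $c,k',h'$ with
$$c+k'\le Ak^\eta b^{1-\eta},\qquad h'\le Bh^\beta(h-b)^{1-\beta},$$
where $A>0$, $B>1$ and $\eta,\beta\in(0,1)$. Here $Y$ is a convex cone. Durán treats $W=c^\theta+\delta\lambda$ under the condition $\delta B^\theta<1$. Under the same condition, we can allow any aggregator of section 2.1 such that $W(c,0)\le C(1+c^\theta)$ and $W(\bar c,0)>-\infty$ for some $\bar c$.

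Choose $\mu>0$ with $A\mu^\eta\le B\mu$, and put $\nu(k,h)=\max\{k/\mu,h\}$. Feasible choices satisfy $\nu(k',h')\le B\nu(k,h)$ and $c\le B\mu\,\nu(k,h)$. So (H1) holds with $\psi=1+\nu^\theta$ and $\alpha=\delta B^\theta$.

Given $\gamma\in(1,B)$, define $b\in(0,1)$ by $B(1-b)^{1-\beta}=\gamma$. For small $k>0$ we have $Ak^\eta b^{1-\eta}>\gamma k$, so the state $(k,1)$ can grow by the factor $\gamma$ with positive consumption. A large multiple $e$ of this state satisfies $(e,\bar c,\gamma e)\in Y$. By proposition 4.1(b), $T$ is a contraction of modulus $\max\{\delta B^\theta,1/\gamma\}$, however fast returns fall as consumption vanishes.

### 4.3. Diminishing returns

In a neoclassical model the marginal product of a large stock is small, so carrying a reserve forward may require a cut in consumption. This is the purpose of the constant $\ell$ in (H2). We use aggregators with variable discounting, in the form studied by Jaśkiewicz, Matkowski and Nowak (2014).

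**Proposition 4.3.** *Assume (H1) with $\psi\ge1$. Let $Y$ be convex and contain $(\bar x,\bar a,\bar\gamma\bar x)$, with $\bar x\gg0$, $\bar a\gg0$ and $\bar\gamma>1$. Let $W(a,\lambda)=u(a)+\Delta(\lambda)$, where $u$ is usc, concave and finite on $\mathbb R^m_{++}$, and $\Delta$ is nondecreasing and $\delta$-Lipschitz with $\Delta(0)=0$. Let $\max\{\alpha,1/\bar\gamma\}<\kappa<1$.*

*Then proposition 3.2 applies with $p=\infty$ and modulus $\kappa$, and $v$ is finite and locally Lipschitz on $\mathbb R^n_{++}$. If $f\le C\psi$ on $X$ and $f\ge-C\psi$ on $\{x\ge\bar x/2\}$, then $\sup_Q|T^Nf-v|=O(\kappa^N)$ for every compact $Q\subset\mathbb R^n_{++}$.*

**Proof.** Put $\gamma=1/\kappa$, so that $1<\gamma<\bar\gamma$ and $\alpha\gamma<1$. Use the single reserve
$$x\oplus se=(1-\sigma)x+\sigma\bar x,\qquad\sigma=1-\exp(-s).$$
Let $\sigma'=1-\exp(-\gamma s)$, and note that $\sigma\le\sigma'\le\gamma\sigma$. Given $(x,a,y)\in Y$, put $a'=(1-\sigma)a+\sigma\bar a$. By convexity, $a'$ is feasible at $x\oplus se$ together with the next state
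$$(1-\sigma)y+\sigma\bar\gamma\bar x\ \ge\ (1-\sigma')y+\sigma'\bar x=y\oplus\gamma se.$$
If $u(a)>-\infty$, concavity gives
$$u(a)-u(a')\le\sigma\,(u(a)-u(\bar a))\le s\,(K+|u(\bar a)|)\,\psi(x).$$
If $u(a)=-\infty$ there is nothing to check. So (H2) holds by free disposal. For $s\ge1$ we have $x\oplus se\ge\bar x/2$, and at such a state the action $\bar a/2$ is feasible. So (H3) holds for large $K$. By (3.2), the functions $f$ in the statement are admissible.

Since $(0,0,0)\in Y$, the same argument applies with $(\varepsilon\bar x,\varepsilon\bar a)$ in place of $(\bar x,\bar a)$, for any $\varepsilon\in(0,1]$. For that reserve, admissibility gives $v(0\oplus se)>-\infty$ for large $s$, and hence $v(\varepsilon\bar x)>-\infty$. By monotonicity, $v$ is finite on $\mathbb R^n_{++}$.

Given $Q$, choose $\varepsilon$ such that $z\ge2\varepsilon\bar x$ on $Q$, and use the corresponding reserve. For distinct nearby $z,z'\in Q$ let $\sigma=\|z-z'\|_\infty/(\varepsilon\min_i\bar x_i)\le1/2$. The associated $s$ is at most $2\sigma$, and $z\oplus se\le z-\sigma\varepsilon\bar x\le z'$. By (3.3) and monotonicity,
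$$v(z)\le v(z')+2L\sigma\,\psi_e(z,s).$$
The factor $\psi_e(z,s)$ is bounded for $z\in Q$ and $s\le1$. Hence $v$ is locally Lipschitz.

Return to the reserve defined by $\bar x$. For large $N$, each $z\in Q$ can be written $z=x\oplus t_Ne$, where both $x$ and $z\oplus t_Ne$ lie within $O(t_N)$ of $z$, uniformly on $Q$. By (3.5),
$$v(x)-O(t_N)\le T^Nf(z)\le v(z\oplus t_Ne)+O(t_N).$$
The Lipschitz property completes the proof. Q.E.D.

## 5. Some comments

### 5.1. Other contraction arguments

Weighted norms go back to Wessels (1977). Toda (2023) and Peng, Stachurski and Yeh (2026) combine them with spectral radius conditions, and Rincón-Zapatero (2024) develops a general notion of local contraction. These papers allow uncertainty, which we do not. They compare two functions at the same state, and section 2.3 shows the obstacle that a weighted norm meets when doing so.

The closest results for returns unbounded from below are those of Rincón-Zapatero and Rodríguez-Palmero (2003); see also Martins-da-Rocha and Vailakis (2010). They obtain local contractions for the additive Bellman operator, on an order interval whose end points are constructed for the model at hand. Alvarez and Stokey (1998) rely on homogeneity, and Li and Stachurski (2014) on an Euler equation. The basic theorem of Ma, Stachurski and Toda (2022) requires the best return available tomorrow to be bounded below, in expectation, over all of today's choices. This fails in the models of section 2.3. Proposition 3.2 uses none of these properties, and $W$ need not be convex or concave in either argument.

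The ingredients of $d$ have precedents elsewhere. For $p=\infty$ it is a weighted relative of Lévy's distance between distribution functions. Comparing functions at two states with a penalty is the doubling of variables used for viscosity solutions (Crandall, Ishii and Lions, 1992). The limit in proposition 3.1 is the relaxed limit of Barles and Perthame (1987). The first step of proposition 3.2 follows the pattern of Blackwell's (1965) conditions, and mixing a plan with an expansible stock is a classical device (Gale, 1967). What we believe to be new is the metric built from these ingredients and the contraction property in it.

### 5.2. Transversality conditions

Le Van and Morhaim (2002), Le Van and Vailakis (2005), Kamihigashi (2014) and Bich, Drugeon and Morhaim (2018) allow returns unbounded from below without using a contraction. They obtain uniqueness and convergence, without a geometric rate, from limit conditions along feasible plans. Related order methods are developed by Bloise, Le Van and Vailakis (2024) and Peng, Stachurski and Yang (2026). These results do not need (H2), and ours does not contain them.

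On the other hand, an admissible function may violate the usual transversality condition even along the optimal plan. In the AK model let $u(c)=-1/c$ and $1<A<1/\delta$. The optimal stock $x_j=(\delta A)^{j/2}x_0$ tends to zero. Let $f=0$ on $[1,\infty)$ and $f=-\infty$ on $[0,1)$, so that $\delta^jf(x_j)=-\infty$ for all large $j$. This $f$ is admissible for $p=\infty$. By (3.5), $T^Nf(x)-v(x)=O(A^{-N})$ at every $x>0$.

### 5.3. Computational errors and limitations

The metric also controls the error caused by rounding the state. In proposition 4.1(b), suppose that $e_j=e$ for all $j$. Let $q:X\to X$ round states down to a grid, with $x-\tau e\le q(x)\le x$. For nondecreasing $f$ and $s\ge\tau$ we have $f(q(x))\le f(x+se)$ and $f(x)\le f(q(x+se))$, so $d(f,f\circ q)\le\tau$. Starting from an admissible $f_0$, the iterates $f_{N+1}=(Tf_N)\circ q$ therefore satisfy
$$d(f_N,v)\le\kappa^Nd(f_0,v)+\frac{\tau}{1-\kappa}.$$
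No modulus of continuity of $v$ is needed.

The analysis is deterministic and keeps the bound (H1) from above. In general it gives only upper semicontinuity of $v$; the subsistence example shows that jumps can occur under our hypotheses. Continuity is established in the settings of section 3.2 and proposition 4.3. The borderline case $\delta G^{-p}=1$ of section 4.1 is not settled here.
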